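# On the Discrete 1-Center and Closest Pair Problems in Three-Dimensional $\ell_p$ Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** In the discrete 1-center problem a server is placed at one of $m$ given sites so as to minimize the largest transportation cost of $n$ demand points. We solve this problem in $\mathbb R^3$ exactly, in $O((n+m)^{1+\varepsilon})$ expected time for every fixed $\varepsilon>0$, when each cost is a strictly increasing function of the distance that can be evaluated and inverted in constant time. Distances are measured by a fixed $\ell_p$ norm with $1<p<\infty$ rational, or by a fixed semialgebraic norm whose unit sphere is $C^2$ and positively curved. For the same norms we compute all nearest and farthest neighbors, closest red–blue pairs, diameters, Hausdorff distances and minimum spanning trees of $N$ points in $O(N^{1+\varepsilon})$ expected time. Near-linear algorithms for closest pairs and spanning trees were found recently for the Euclidean norm. For the non-Euclidean norms treated here, the best earlier exponent known to us is $3/2$. The algorithms work on arbitrary real inputs in the algebraic real RAM model.

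**Keywords** Center location · $\ell_p$ norms · Nearest neighbors · Minimum spanning trees · Searching with errors

## 1 Introduction

Continuous minimax location problems in fixed dimension have long been solvable in linear time [9, 14]. The discrete versions, in which the server must be selected from a finite list, are less well understood. Let $\gamma$ be a norm, let $v_1,\dots,v_n$ be demand points with increasing cost functions $Q_1,\dots,Q_n$, and let $Y$ be a set of $m$ candidate sites. The *discrete 1-center problem* is

$$\min_{y\in Y}U(y),\qquad U(y)=\max_{i=1,\dots,n}Q_i(\gamma(y-v_i)).\tag{1}$$

The choice $Q_i(t)=s_i+w_it$, with $w_i>0$, gives the weighted problem with addends.

Puerto, Rodríguez-Chía and Tamir [15] solved the planar discrete problem with convex piecewise quadratic costs in near-linear time. Their method constructs the intersection of the $n$ level sets, whose boundary has almost linear size. They left open how to proceed in dimension three or more, even for the weighted Euclidean model. In $\mathbb R^3$ the intersection of $n$ balls with different radii can have quadratic complexity, so it is too large to construct.

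The same difficulty occurs in the basic proximity problems. For the Euclidean norm, the intersection of *congruent* balls has linear size, which leads to a fast algorithm for the diameter [8]. Closest red–blue pairs, minimum spanning trees and farthest neighbors of $N$ points required about $N^{4/3}$ time for over three decades [1, 4, 7]. A recent preprint [12] computes Euclidean closest red–blue pairs and minimum spanning trees in near-linear expected time.

The Euclidean norm is special, because two of its spheres meet in a plane and its balls lift to halfspaces in $\mathbb R^4$. Neither property holds for $\ell_p$ with $p\ne2$. Polyhedral norms can be handled by orthogonal range searching, but for curved non-Euclidean norms the bounds known to us come from general semialgebraic tools. Range searching [3] decides whether the value of (1) is below a given threshold in $O(N^{5/3+\varepsilon})$ time, where $N=n+m$. Agarwal, Katz and Sharir [2] have recently developed nearest neighbor structures for general metrics in $\mathbb R^3$. These give $O(N^{3/2+\varepsilon})$ time for closest pairs and spanning trees. Their structures are also dynamic, whereas we only consider problems in which all the data are given in advance.

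Our purpose is to bring these exponents down to $1+\varepsilon$ for a class of norms that we call *regular*. The class contains every $\ell_p$ norm with rational $1<p<\infty$, and every semialgebraic norm with a positively curved $C^2$ unit sphere. Table 1 lists the results.

**Table 1** Expected running times for a fixed regular norm on $\mathbb R^3$ and $N$ input points

| Problem | Time | Statement |
|---|---|---|
| Membership of points in a union or intersection of balls | $O(N^{1+\varepsilon})$ | Theorem 4.1 |
| Discrete 1-center, costs as in Sect. 2 | $O(N^{1+\varepsilon})$ | Theorem 5.1 |
| All nearest and farthest neighbors, closest red–blue pair, diameter, Hausdorff distance | $O(N^{1+\varepsilon})$ | Theorem 6.1 |
| Minimum spanning tree | $O(N^{1+\varepsilon})$ | Theorem 6.2 |

The method is as follows. We place a grid on the points. If a ball matters only in a few slabs of the grid, we pass it to recursive calls. Otherwise it matters in a long monotone chain of cells. We prove that balls which matter along the same chain have a left-to-right order that is common to almost all its cells. One search tree can therefore serve all these cells. A comparison in the tree may mislead in a few cells, but each ball has a cell in which few of its comparisons mislead. A search that tolerates those errors disposes of the ball in that cell.

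We claim no novelty for the Euclidean case. Chains of points appear in [12], and this suggested looking for a one-dimensional order here, but no result of [12] is used. Searching with a bounded number of wrong answers goes back to [16], and our use of random sampling is in the manner of [8].

Section 2 defines regular norms and the underlying covering problem. Section 3 contains the geometric lemmas, and Sect. 4 the covering algorithm. Section 5 solves the center problem and describes an obstacle to treating all convex quadratic costs. Section 6 deals with the proximity problems. Open questions and an Appendix of standard results conclude the paper.

## 2 The Model

The norm $\gamma$ and the number $\varepsilon>0$ are fixed, and the constants in the time bounds depend on both. As in [15], we compute with real numbers and charge constant time for an algebraic computation of constant size. The algorithms are randomized and always return the correct answer. No general position is assumed.

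In (1), each $Q_i:[0,\infty)\to\mathbb R$ is continuous, strictly increasing and unbounded. We assume that $Q_i$ and its inverse can be evaluated in constant time.

### 2.1 Regular Norms

A *box* is a product of three closed intervals, possibly unbounded or degenerate, in some linear coordinate system. For a vector $u$, let $\operatorname{sgn}u\in\{-1,0,1\}^3$ be the vector of the signs of its coordinates.

Let $\Pi$ be a box, and put $M=\{w\in\operatorname{int}\Pi:\gamma(w)=1\}$. We call $\Pi$ *regular* if the following conditions hold in its coordinates.

- **(R1)** The norm $\gamma$ is strictly increasing in each coordinate on $\Pi$. On $\operatorname{int}\Pi$ it is $C^1$, with positive partial derivatives.
- **(R2)** For distinct $w,w'\in M$, the vector $\tau=\nabla\gamma(w)\times\nabla\gamma(w')$ is nonzero. Moreover, $\det(w,w',\nu)>0$ whenever $\nu$ is a difference of two points of $M$ and $\operatorname{sgn}\nu=\operatorname{sgn}\tau$.

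The norm is *regular* if it is semialgebraic and $\mathbb R^3$ is a finite union of boxes, each of which is regular or disjoint from the unit sphere. Different boxes may use different coordinate systems.

**Proposition 2.1** *The $\ell_p$ norm is regular for every rational $p$ with $1<p<\infty$.*

*Proof* Use the eight closed orthants, changing signs so that each becomes $[0,\infty)^3$. Condition (R1) is clear. On $M$ we have $\nabla\gamma(w)=(w_1^{p-1},w_2^{p-1},w_3^{p-1})$. Hence
$$\tau_3=(w_1w_2')^{p-1}-(w_2w_1')^{p-1}$$
has the sign of $w_1w_2'-w_2w_1'$, and similarly for the other coordinates. Thus $\operatorname{sgn}\tau=\operatorname{sgn}(w\times w')\ne0$. If $\nu$ has this sign vector, then $\det(w,w',\nu)=(w\times w')\cdot\nu>0$. □

**Proposition 2.2** *Let $\gamma$ be a semialgebraic norm whose unit sphere is $C^2$ with positive Gaussian curvature. Equivalently, $\gamma^2$ is $C^2$ with a positive definite Hessian away from the origin. Then $\gamma$ is regular.*

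*Proof* Fix $w^0$ with $\gamma(w^0)=1$. Take the Hessian of $\gamma^2/2$ at $w^0$ as the inner product. By homogeneity $w^0$ has length 1, so there are orthonormal coordinates in which $w^0=(1,1,1)/\sqrt3$. The map $G=\nabla(\gamma^2/2)$ agrees with $\nabla\gamma$ on the unit sphere. It satisfies $G(w^0)=w^0$ and $DG(w^0)=I$.

Let $\Pi$ be a small cube centered at $w^0$. Then (R1) holds. For distinct $w,w'\in M$, put $d=|w'-w|$ and $u=(w'-w)/d$. As the cube shrinks, the mean value theorem gives $u\cdot w^0=o(1)$, and
$$\tau=G(w)\times(G(w')-G(w))=d\,(w^0\times u+o(1)),\qquad w\times w'=d\,(w^0\times u+o(1)).$$
In particular, $\tau\neq0$.

Suppose that the inequality in (R2) fails for arbitrarily small cubes. Along a subsequence, the directions of $\tau$ and $\nu$ converge. The limits are unit vectors in the plane $y_1+y_2+y_3=0$, and they lie in a common closed orthant. The coordinate planes divide this plane into sectors of $60^\circ$, so the limits have inner product at least $1/2$. The direction of $w\times w'$ has the same limit as that of $\tau$. Hence $(w\times w')\cdot\nu>0$ eventually, a contradiction.

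By compactness, the interiors of finitely many regular cubes cover the unit sphere. The rest of space is covered by six halfspaces and finitely many cubes that miss the sphere. □

### 2.2 The Covering Problem

A ball $a$ has a center $x_a$ and a radius $\rho_a>0$. Fix one of the relations $\diamond\in\{<,\le,\ge,>\}$, and put
$$F_a(y)=\gamma(y-x_a)-\rho_a,\qquad S_a=\{y:F_a(y)=0\},\qquad R_a=\{y:F_a(y)\diamond0\}.$$
In the *covering problem* we are given $n$ balls and a set $Y$ of $m$ points. For every $y\in Y$ we must find a ball $a$ with $y\in R_a$, or report that there is none. The relations $<$ and $\le$ test membership in the union of the balls. The other two test membership in their intersection.

We first localize the problem. For each ball $a$, the sets $x_a+\rho_a\Pi$ cover $\mathbb R^3$ as $\Pi$ ranges over the boxes of the norm. Fix $\Pi$ and use its coordinates. By Fact A.3, the pairs $(a,y)$ with $y\in x_a+\rho_a\Pi$ decompose into products of a set of balls and a set of points. The total size of these sets is $O(N\log^3N)$, where $N=n+m$.

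If $\Pi$ misses the unit sphere, then $F_a(y)$ has the same sign for all these pairs, and the products are trivial. It remains to solve *local instances*. In such an instance $\Pi$ is regular, and the bounding box $\Omega$ of the points satisfies
$$\Omega\subseteq x_a+\rho_a\Pi\quad\text{for every ball }a.\tag{2}$$

## 3 Balls Along a Chain of Boxes

Throughout this section we consider a local instance, and all boxes are parallel to $\Pi$. Each $F_a$ is strictly increasing in every coordinate on $\Omega$.

Let $L$ be a large integer and put $C=L^2$. A *chain* is a sequence of boxes $B_1,\dots,B_C\subseteq\Omega$ for which there is a vector $\sigma\in\{-1,1\}^3$ such that
$$\operatorname{sgn}(y'-y)=\sigma\qquad\text{whenever }y\in B_i,\ y'\in B_j,\ i<j.$$
Fix a chain. Call two points *comparable* if their difference has sign vector $\pm\sigma$.

An index $i$ is *inner* if $L+2\le i\le C-L-1$. For an inner index, let $B_i^+$ be the bounding box of $B_{i-L}\cup B_{i+L}$. It contains $B_{i-L},\dots,B_{i+L}$ and lies in $\operatorname{int}\Omega$. For the other indices put $B_i^+=B_i$. Let $I_i$ be the range of the third coordinate on $B_i$. The intervals $I_i$ are pairwise disjoint.

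Two balls $a,b$ *cross* if, for every $i$, neither of $R_a\cap B_i$ and $R_b\cap B_i$ contains the other.

### 3.1 Two Crossing Balls

**Lemma 3.1** *If $a$ and $b$ cross, then $S_a\cap S_b$ meets every $B_i$.*

*Proof* There are $y,y'\in B_i$ with $F_a(y)\le0\le F_b(y)$ and $F_b(y')\le0\le F_a(y')$. For $s\in[0,1]$, consider the path of two segments that runs from the lowest corner of $B_i$, through $(1-s)y+sy'$, to the highest corner. Along it $F_a$ increases strictly, from a nonpositive to a nonnegative value. So the path contains exactly one zero $z(s)$ of $F_a$. By uniqueness and compactness, $z(s)$ is continuous in $s$.

Coordinatewise, $z(0)\ge y$ and $z(1)\le y'$. Thus $F_b(z(0))\ge0\ge F_b(z(1))$, and $F_b(z(s))=0$ for some $s$. □

For crossing balls, put
$$\beta=S_a\cap S_b\cap\operatorname{int}\Omega,\qquad\tau(y)=\nabla F_a(y)\times\nabla F_b(y).$$
The next lemma is the only place where (R2) is used.

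**Lemma 3.2** *The field $\tau$ does not vanish on $\beta$. There are no comparable points $y,y'\in\beta$ with $\operatorname{sgn}\tau(y)=\sigma$ and $\operatorname{sgn}\tau(y')=-\sigma$.*

*Proof* For $y\in\beta$, the vectors $w=(y-x_a)/\rho_a$ and $w'=(y-x_b)/\rho_b$ lie in $M$, and $\tau(y)=\nabla\gamma(w)\times\nabla\gamma(w')$.

Suppose that $w=w'$, and say $\rho_a\le\rho_b$. Then $\gamma(x_a-x_b)=\rho_b-\rho_a$, and the triangle inequality gives $F_b\le F_a$ everywhere. This is impossible for crossing balls. Hence $w\ne w'$, and $\tau(y)\ne0$ by (R2).

Now suppose that $y,y'$ are as in the statement. Let $\nu$ be the one of $\pm(y'-y)$ that has sign vector $\sigma$. Both points lie on $S_a$, so $\pm\nu/\rho_a$ are differences of points of $M$. Applying (R2) at $y$ and at $y'$ gives
$$\det(y-x_a,\;y-x_b,\;\nu)>0>\det(y'-x_a,\;y'-x_b,\;\nu).$$
But $y'-y$ is a multiple of $\nu$, so the two determinants are equal. □

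It follows that $\beta$ is a $C^1$ curve with tangent field $\tau$. Partition $\beta$ according to $\operatorname{sgn}\tau$, and call the connected components of the parts *pieces*. By Fact A.1 there are at most $\kappa_0$ pieces, where $\kappa_0\ge1$ depends only on $\gamma$.

Two distinct points of a piece are joined within it by an arc along which $\operatorname{sgn}\tau$ is constant. This arc is monotone in each coordinate, and the difference of its endpoints has sign vector $\pm\operatorname{sgn}\tau$. In particular, a piece containing two comparable points has $\operatorname{sgn}\tau=\pm\sigma$, and it is a graph over the third coordinate.

Put $\kappa_1=5\kappa_0+7$. From now on we assume that $L>3\kappa_1$.

**Lemma 3.3** *Let $a,b$ cross. There is a vector $\sigma'\in\{\sigma,-\sigma\}$ such that all but at most $\kappa_1L$ indices $i$ are inner and satisfy the following conditions.*

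1. *$\operatorname{sgn}\tau=\sigma'$ at every point of $\beta\cap B_i^+$.*
2. *Some piece contains an arc in $B_i^+$ whose third coordinate takes every value in $I_i$.*

*Proof* There are $2L+2$ indices that are not inner. By Lemma 3.1, we can choose $y^i\in\beta\cap B_i$ for $2\le i\le C-1$. Two of these points lie on the same piece. Let $y^j$ be one of them, and put $\sigma'=\operatorname{sgn}\tau(y^j)\in\{\sigma,-\sigma\}$.

Consider condition 1. If $|i-j|>L$, every point of $B_i^+$ is comparable with $y^j$. By Lemma 3.2, the sign vector $-\sigma'$ therefore occurs in at most $2L+1$ boxes $B_i^+$. A piece whose sign vector is not $\pm\sigma$ has no two comparable points. It cannot meet both $B_i^+$ and $B_{i'}^+$ when $|i-i'|>2L$, so it meets at most $2L+1$ of these boxes. Thus condition 1 fails at most $(\kappa_0+1)(2L+1)$ times.

Condition 2 holds if the piece through $y^i$ also contains points $y^{i'}$ and $y^{i''}$ with $i-L\le i'<i<i''\le i+L$. Indeed, the monotone arc between them is as required. For a fixed piece, the inner indices $i$ that have no such $i'$ are more than $L$ apart, so there are at most $L$ of them. The same holds for $i''$. Hence condition 2 fails at most $2\kappa_0L$ times.

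The three counts add up to at most $\kappa_1L$. □

Call an inner index satisfying both conditions *clean* for the pair $a,b$. More than two thirds of the indices are clean.

Put $\eta=1$ if $\diamond$ is $<$ or $\le$, and $\eta=-1$ otherwise. We write $a\prec b$ if $\eta\sigma_3'>0$. Equivalently, more than half of the boxes $B_i$ contain a point of $\beta$ with $\eta\tau_3>0$. This shows that the relation is well defined, and that it can be tested in constant time for fixed $L$. Interchanging $a$ and $b$ reverses $\tau$, so exactly one of $a\prec b$ and $b\prec a$ holds.

**Lemma 3.4** *Let $a\prec b$, let $i$ be clean for this pair, and let $t\in I_i$. The rectangle $\Sigma=B_i^+\cap\{y_3=t\}$ contains exactly one point $z=z^{ab}(t)$ of $S_a\cap S_b$. For $y\in\Sigma$,*
$$\eta\operatorname{sgn}F_a(y)\le\eta\operatorname{sgn}F_b(y)\ \text{ if }y_1\le z_1,\qquad \eta\operatorname{sgn}F_a(y)\ge\eta\operatorname{sgn}F_b(y)\ \text{ if }y_1\ge z_1.\tag{3}$$
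*Consequently, within $\Sigma$ we have $R_b\subseteq R_a$ where $y_1\le z_1$, and $R_a\subseteq R_b$ where $y_1\ge z_1$.*

*Proof* Suppose first that $\eta=1$, so that $\tau_3>0$ on $\beta\cap\Sigma$. By (R1), $S_a\cap\Sigma$ is the graph of a decreasing $C^1$ function of $y_1$ over an interval. The derivative of $F_b$ along this graph is
$$\partial_1F_b-\partial_2F_b\,\frac{\partial_1F_a}{\partial_2F_a}=-\frac{\tau_3}{\partial_2F_a}.$$
It is negative at every zero of $F_b$, and a zero exists by condition 2. So there is exactly one zero $z$. On the graph, $F_b$ is positive to the left of $z$ and negative to its right. We consider three cases.

- Let $y_1<z_1$ and $F_a(y)\ge0$. Since $F_a(y_1,z_2,t)<0$, the graph has a point $(y_1,y_2',t)$ with $y_2'\le y_2$. There $F_b>0$, and so $F_b(y)>0$.
- Let $y_1>z_1$ and $F_a(y)\le0$. Since $F_a(y_1,z_2,t)>0$, the graph has a point $(y_1,y_2',t)$ with $y_2'\ge y_2$. There $F_b<0$, and so $F_b(y)<0$.
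- If $y_1=z_1$, both $F_a(y)$ and $F_b(y)$ have the sign of $y_2-z_2$.

In the remaining cases (3) is trivial. For $\eta=-1$, apply the same argument with $a$ and $b$ interchanged. □

### 3.2 Three Balls

**Lemma 3.5** *On a set of pairwise crossing balls, $\prec$ is a linear order.*

*Proof* It suffices to exclude a cycle $a\prec b\prec c\prec a$. Some index $i$ is clean for all three pairs. Fix $t\in I_i$. By cyclic symmetry, assume that $z=z^{ab}(t)$ has the smallest first coordinate among the three intersection points. By (3),
$$0=\eta\operatorname{sgn}F_b(z)\le\eta\operatorname{sgn}F_c(z)\le\eta\operatorname{sgn}F_a(z)=0.$$
Thus $z$ lies on all three spheres. The relation $a\prec b$ says that $\eta\,\partial_1F_a/\partial_2F_a>\eta\,\partial_1F_b/\partial_2F_b$ at $z$. The corresponding inequalities hold for the other two pairs, and together they are contradictory. □

A triple of balls is *reducible* if, within some box $B_i$, one of its three regions is contained in the union of the other two. A set of at least three balls is *irreducible* if it contains no reducible triple. The balls of an irreducible set cross pairwise, so they are linearly ordered.

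We say that a point $y\in B_i$ is *left of* $(a,b)$ if there is a point $z\in S_a\cap S_b\cap B_i^+$ with $z_3=y_3$ and $z_1>y_1$.

**Lemma 3.6** *There is a constant $\kappa$, depending only on $\gamma$, with the following property. Let $a\prec b\prec c$ be an irreducible triple. For all but at most $\kappa L$ indices $i$,*

- *every point of $B_i\cap(R_a\setminus R_b)$ is left of $(b,c)$, and*
- *no point of $B_i\cap(R_c\setminus R_b)$ is left of $(a,b)$.*

*Proof* Discard the at most $2\kappa_1L$ indices that are not clean for both $(a,b)$ and $(b,c)$. For a remaining index $i$, the points $z^{ab}(t)$, $t\in I_i$, lie on a single piece. The same is true of the points $z^{bc}(t)$.

There are at most $\kappa_0^2$ possible pairs of pieces. For each pair, the difference of the first coordinates is a semialgebraic function of $t$, whose complexity is bounded in terms of $\gamma$. By Fact A.1, its sign in $\{-1,0,1\}$ changes a bounded number of times. Since the intervals $I_i$ are disjoint, we can discard a further number of indices, independent of $L$, so that $z_1^{ab}(t)-z_1^{bc}(t)$ has constant sign on each remaining $I_i$.

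If $z_1^{ab}\ge z_1^{bc}$ on $I_i$, then Lemma 3.4 gives $R_b\cap B_i\subseteq R_a\cup R_c$. This contradicts irreducibility. Hence $z_1^{ab}<z_1^{bc}$ on $I_i$.

Let $y\in B_i$ and take $t=y_3$. By Lemma 3.4, $y\in R_a\setminus R_b$ implies $y_1<z_1^{ab}<z_1^{bc}$. Likewise, $y\in R_c\setminus R_b$ implies $y_1>z_1^{bc}>z_1^{ab}$. □

## 4 Solving the Covering Problem

Let $N\ge2$ be the size of the original input, and let $\delta=\varepsilon/3$. Choose an integer $k>16$ such that $\theta=4/\sqrt k$ satisfies $\theta^{-\delta}\ge12$. Then choose an integer $L>3\kappa_1$ with $L\ge\kappa k\log_2(k+2)$. These are constants. Put
$$C=L^2,\qquad r=\lceil N^{\delta/(3C)}\rceil,\qquad h=\lceil\log_{1/\theta}N\rceil.$$

Consider a local instance, and let $n,m\le N$ now denote its numbers of balls and points. For each axis, choose at most $r$ planes perpendicular to it, so that every open slab they bound contains fewer than $m/r$ points.

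The points on these planes are treated directly. In such a plane, the regions $R_a$ have nested traces on each axis-parallel segment of $\Omega$, by (R1). For two balls, the inclusion between their traces changes $O(1)$ times as the segment is translated. An envelope computation (Fact A.2) finds a largest trace for every position of the segment. A binary search then answers each point. This takes $O((n+m)\log^2N)$ time per plane.

The other points lie in at most $(r+1)^3$ open grid cells. Replace each nonempty cell by the bounding box of its points. From now on, *cell* means such a box.

Initially every ball is *pending* in every cell. The algorithm *marks* a point when it finds a region containing it, and it *discharges* balls from cells, after which they are no longer pending there. It maintains the following invariant.

> **(I)** If an unmarked input point of a cell lies in some region $R_a$, then it lies in the region of a ball that is pending in that cell.

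### 4.1 Processing One Chain

Fix a chain of $C$ cells. Our aim is to discharge, from at least one of these cells, every ball that is pending in all of them. We do this by building a search tree on those balls.

**Splitting a node.** Let $A$ be the set of balls at a node. If $|A|<k+2$, the node is a leaf and stores $A$.

Otherwise, consider an irreducible subset $T=\{a_1\prec\dots\prec a_k\}$ of $A$. It partitions $A\setminus T$ into $k+2$ parts. The part $X$ consists of the balls $b$ for which $T\cup\{b\}$ is not irreducible. Any other ball $b$ belongs to the *gap* $G_g$, where $g\in\{0,\dots,k\}$ is the number of elements of $T$ preceding $b$. A $k$-subset is a *splitter* if it is irreducible and each of its parts has at most $\theta|A|$ elements.

We repeat the following round until a splitter is found or the node becomes a leaf.

1. Draw a random $k$-subset $T$ of $A$. If it is a splitter, store $T$ at the node, make its parts the children, and stop.
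2. Otherwise, draw $\lfloor|A|/3\rfloor$ random disjoint triples from $A$. In each reducible triple, choose a ball whose region is covered by the other two in some cell of the chain. Discharge it from that cell and remove it from $A$.

Step 2 preserves (I), because the two covering balls are still pending in that cell.

**Lemma 4.1** *A node is processed in $O(|A|)$ expected time.*

*Proof* A round takes time linear in the current size of $A$. Let $\varphi$ be the fraction of the triples of $A$ that are reducible, and put $\varphi_0=(k+2)^{-4}$. If $\varphi>\varphi_0$, step 2 removes at least $\varphi_0|A|/6$ balls in expectation.

Suppose that $\varphi\le\varphi_0$. After drawing $T$, draw two more distinct balls $b,b'$ from $A\setminus T$. Let $E$ be the event that $T\cup\{b,b'\}$ is not irreducible, or that it is irreducible and $b,b'$ are adjacent in its order. By the union bound and symmetry,
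$$\Pr(E)\le(k+2)^3\varphi_0+\frac2{k+2}=\frac3{k+2}.$$

If $T$ is not irreducible, $E$ certainly occurs. If $T$ has a part with more than $\theta|A|\ge2$ elements, then $b$ and $b'$ both lie in that part with probability at least $\theta^2/2$, and in that case $E$ occurs. Therefore
$$\Pr(T\text{ is not a splitter})\le\frac{6}{\theta^2(k+2)}<\frac12.$$

In both cases the expected size of the next round, counted as zero if there is none, is at most $(1-\varphi_0/6)|A|$. The expected costs form a geometric series. □

The tree has height at most $h$, and the sets on each level are disjoint. It is therefore built in $O(n\log N)$ expected time. Every ball that entered the construction is either discharged from a cell of the chain or stored at a node.

**Searching the tree.** Let $y$ be a point in a cell of the chain. At an internal node storing $a_1\prec\dots\prec a_k$, let $j$ be the first index for which $y$ is left of $(a_j,a_{j+1})$. Put $j=k$ if there is no such index. The children $G_{j-1}$, $G_j$ and $X$ are *preferred* for $y$.

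Let $b$ be a ball in one of the children. A cell $B$ is *misleading* for $b$ at this node if there is a point
$$y\in(B\cap R_b)\setminus(R_{a_1}\cup\dots\cup R_{a_k})$$
for which the child containing $b$ is not preferred. Here $y$ ranges over the whole box. The condition can be decided in constant time, by Fact A.1.

**Lemma 4.2** *At a given node, at most $\kappa kL$ cells of the chain are misleading for a given ball.*

*Proof* If $b\in X$, no cell is misleading. Let $b\in G_g$. Apply Lemma 3.6 to the triples $a_l\prec a_{l+1}\prec b$ with $1\le l<g$. If $g+2\le k$, apply it also to $b\prec a_{g+1}\prec a_{g+2}$. There are at most $k$ triples, so at most $\kappa kL$ cells are exceptional for one of them.

Take a point $y$ as above in any other cell. The triples of the first kind give $j\ge g$. The last triple gives $j\le g+1$, and this inequality is automatic when $g+2>k$. Hence $G_g$ is preferred. □

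Put $e=\lfloor\kappa kh/L\rfloor$. The path from the root to the node storing a ball $b$ has at most $h$ steps. Averaging Lemma 4.2 over the $L^2$ cells, we find a cell $B(b)$ that is misleading for $b$ at no more than $e$ of these steps. We compute such a cell in $O(h)$ time.

For each input point $y$ in the cells of the chain, we now visit every node whose path from the root uses at most $e$ non-preferred children. At each visited node we test $y$ against the stored balls, and mark it if one of their regions contains it.

To count the visited nodes at depth $l$, first choose which steps are non-preferred, and then choose the children. This gives at most $2^l3^l(k+2)^e$ nodes. By the choice of $L$, we have $(k+2)^e\le2^h$. The whole search therefore visits $O(12^h)=O(N^\delta)$ nodes.

We claim that every input point $y\in B(b)\cap R_b$ gets marked. Follow the path to the node storing $b$, and stop at the first node that stores a ball whose region contains $y$. At every earlier node, a non-preferred step means that $B(b)$ is misleading for $b$. There are at most $e$ such steps, so the node where we stopped is visited.

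We may therefore discharge every stored ball $b$ from $B(b)$ without violating (I). This proves the following lemma.

**Lemma 4.3** *A chain of $C$ cells can be processed in $O((n+m)N^\delta)$ expected time, preserving (I), so that afterwards no ball is pending in all of its cells.*

### 4.2 The Recursion

We process all chains of $C$ cells, one after another. Their number is at most $(r+1)^{3C}=O(N^\delta)$. At the end, the cells in which a given ball is pending contain no chain.

For each ball, greedily choose a maximal family of its pending cells in which no two cells share a slab. This family has fewer than $C^4$ members. Otherwise, we could sort it by the first coordinate and apply Fact A.4 to the second coordinate and then to the third, obtaining a chain. By maximality, all the pending cells of the ball lie in the fewer than $3C^4$ slabs that contain members of the family. We assign the ball to these slabs.

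For each slab, we solve recursively the instance formed by the points of its cells and the balls assigned to it. Condition (2) is inherited, and instances without points or without balls are dropped. By (I), every point that lies in some region is eventually marked.

Apart from the recursive calls, an instance takes $O((n+m)N^{2\delta})$ expected time. Each point enters at most three calls, and each ball enters fewer than $3C^4$. The number of points in an instance drops by a factor of at least $r$ per level. Thus the depth is at most $3C/\delta+1$, which is a constant. The total size of all the recursive instances is consequently $O(n+m)$.

Summing over the local instances of Sect. 2.2 gives $O(N^{1+2\delta}\log^3N)$ expected time. We have obtained the main result.

**Theorem 4.1** *For a fixed regular norm on $\mathbb R^3$ and a fixed $\varepsilon>0$, the covering problem for $n$ balls of arbitrary radii and $m$ points can be solved in $O((n+m)^{1+\varepsilon})$ expected time.*

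## 5 Solving the Discrete 1-Center Problem

We return to problem (1). Keep a set of surviving sites, initially $Y$. Choose a random survivor $y^0$, and compute $z=U(y^0)$ in $O(n)$ time. Since $z\ge Q_i(0)$ for every $i$, the radii $\rho_i=Q_i^{-1}(z)$ are defined. If one of them is zero, $y^0$ is optimal.

Otherwise, $U(y)<z$ holds exactly when $y$ lies in none of the regions $\{y:\gamma(y-v_i)\ge\rho_i\}$. One application of Theorem 4.1 finds all such survivors. If there are none, $y^0$ is optimal. If there are some, we keep only these and repeat.

A round keeps at most half of the survivors in expectation, so the expected number of rounds is $O(\log(m+1))$. After adjusting $\varepsilon$, we arrive at the following theorem.

**Theorem 5.1** *Fix a regular norm on $\mathbb R^3$ and $\varepsilon>0$. With cost functions as in Sect. 2, the discrete 1-center problem can be solved in $O((n+m)^{1+\varepsilon})$ expected time. In particular, this holds for the weighted $\ell_p$ problem with addends, for each fixed rational $1<p<\infty$.*

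### 5.1 General Convex Quadratic Costs

The planar algorithm of [15] allows each demand point to have its own convex quadratic cost. In $\mathbb R^3$ this generality meets an obstacle.

In the *line covering problem* we are given $n$ points and $n$ lines in the plane, and must decide whether every point lies on some line. This is a variant of Hopcroft's problem [7], and we know of no algorithm for it that is polynomially faster than $n^{4/3}$. The reduction below squares the equations of the lines, a device used for halfspace emptiness in [11].

**Proposition 5.1** *Line covering reduces in linear time to the discrete 1-center problem in $\mathbb R^3$ with arbitrary convex quadratic costs.*

*Proof* Write the $i$-th line as $\ell_i(u)=0$, where $\ell_i$ is affine and its gradient has Euclidean length at most 1. Then the cost
$$H_i(y)=y_1^2+y_2^2-y_3-\ell_i(y_1,y_2)^2$$
is convex. For each given point $u$, take the site $(u_1,u_2,u_1^2+u_2^2)$. At this site, $\max_iH_i=-\min_i\ell_i(u)^2$. The optimal value is therefore negative exactly when some point lies on no line. □

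## 6 Applications

### 6.1 Nearest and Farthest Neighbors

We first extend Theorem 4.1 to report all pairs $(a,y)$ with $y\in R_a$. Put the balls at the leaves of a balanced binary tree, and send all the points to the root. At each node, solve the covering problem for its balls and the points it receives. Send the covered points to both children.

If there are $K$ pairs to report, the instances have total size $O((N+K)\log N)$, and each has size at most $N$. After adjusting $\varepsilon$, the expected time is $O((N+K)N^\varepsilon)$.

Now let $V$ and $Y$ be point sets with $N$ points in total. We seek a nearest point of $Y$ for every $v\in V$. Order $Y$ at random, and solve the problem directly for its first two points. Suppose that each $v$ knows its distance $\rho_v$ to the first $s$ points. Those with $\rho_v=0$ are finished. For the others, report all pairs with $\gamma(y-v)<\rho_v$, where $y$ is among the next $s$ points, and update the nearest neighbors.

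A given one of these points is strictly closer to $v$ than all of the first $s$ with probability at most $1/(s+1)$. The expected number of reported pairs is thus at most $|V|$. After $O(\log N)$ doublings of $s$, all nearest neighbors are known. Farthest neighbors are found in the same way, using the relation $>$.

A closest red–blue pair, the diameter and the Hausdorff distance can be read off from these neighbors.

**Theorem 6.1** *Fix a regular norm on $\mathbb R^3$ and $\varepsilon>0$. Given two sets with $N$ points in total, a nearest and a farthest point of the second set can be found for every point of the first in $O(N^{1+\varepsilon})$ expected time. The same bound holds for a closest red–blue pair, the Hausdorff distance and the diameter.*

### 6.2 Minimum Spanning Trees

Borůvka's algorithm builds a minimum spanning tree in $O(\log N)$ phases. A phase needs a shortest edge leaving each component of the current forest.

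Number the components in binary. For each bit, split the points according to that bit of their component, and compute nearest neighbors across the split in both directions. Two different components differ in some bit. So $O(\log N)$ applications of Theorem 6.1 give every point a nearest neighbor outside its own component, and hence all the required edges.

**Theorem 6.2** *For a fixed regular norm on $\mathbb R^3$ and a fixed $\varepsilon>0$, a minimum spanning tree of $N$ points can be computed in $O(N^{1+\varepsilon})$ expected time.*

## 7 Final Comments and Questions

We have shown that, for regular norms in $\mathbb R^3$, the discrete 1-center problem and the basic proximity problems can be solved in almost linear expected time. The constants grow very rapidly as $\varepsilon$ decreases, so the results settle the exponent but do not provide a practical method.

We do not know whether Theorem 4.1 holds for every semialgebraic norm. Proposition 2.1 accommodates the degenerate curvature of the $\ell_p$ spheres because it is aligned with the coordinate planes. Our argument does not cover a sphere whose flat directions turn continuously.

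It also remains open, for regular norms, whether $N^\varepsilon$ can be replaced by a power of $\log N$, and whether similar bounds hold when the points arrive one at a time. The grid of Sect. 4 requires them in advance.

## Appendix

We state here the standard results used above. A semialgebraic set has *bounded complexity* if it is described by a bounded number of polynomial conditions, of bounded degree, in a bounded number of variables.

**Fact A.1** ([5]) *A set defined from semialgebraic sets of bounded complexity by a first-order formula of bounded length has bounded complexity. It has a bounded number of connected components, each of bounded complexity. Sentences of this kind can be decided with a bounded number of arithmetic operations and comparisons. None of the bounds depends on the coefficients.*

**Fact A.2** ([17, Chaps. 3 and 6]) *Suppose that $n$ objects are linearly ordered, with ties allowed, for each value of a real parameter. Suppose also that the comparison of any two changes at $O(1)$ values, computable in constant time. Then the line can be divided, in $O(n\log^2n)$ time, into $O(n\log n)$ intervals and points, each labeled with an object that is maximal on it.*

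**Fact A.3** (Range trees [6, Chap. 5]) *Given $N$ points and axis-parallel boxes in $\mathbb R^3$, one can compute in $O(N\log^3N)$ time sets of boxes $A_u$ and sets of points $Y_u$ with $\sum_u(|A_u|+|Y_u|)=O(N\log^3N)$, such that the pairs consisting of a box and a point in it are exactly those of $\bigcup_uA_u\times Y_u$.*

**Fact A.4** (Erdős and Szekeres [10]) *Every sequence of $s^2$ distinct real numbers has a monotone subsequence of length $s$.*
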